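# A Short Proof of the Criterion for the Existence of Predictive Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary on-line prediction game has a universal prediction algorithm exactly when it is mixable (Vovk and Watkins; Kalnishkan, Vovk, and Vyugin). The known proof that mixability is necessary combines an analysis of curvature with the Berry–Esseen inequality. We give a self-contained proof of the criterion that uses neither curvature nor probability. Its main step is to inspect a single string on which the total weight of two constant strategies is almost maximal. The necessity part needs no computability assumptions on the game.

**Contents**

1 Introduction
2 Preliminaries
3 The Main Result and the Idea of the Proof
4 Computability
References
Appendix A: Closure and Mixability
Appendix B: Proof of the Main Result
Appendix C: On the Existence of Complexity for Mixable Games
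Appendix D: Degenerate Cases

## 1 Introduction

In on-line prediction, bits are revealed one at a time. An algorithm forecasts each of them and is charged according to a loss function. The question is whether one algorithm, allowed to improve its answers indefinitely, can match every other up to an additive constant.

For the logarithmic loss the answer is positive, by Levin's construction of the *a priori* semimeasure [ZL70]. Vovk and Watkins [VW98] extended the construction to all mixable games; the resulting optimal loss is called *predictive complexity*.

Negative results followed in [KVV01, KV02]. Kalnishkan, Vovk, and Vyugin [KVV04] then showed that mixability is necessary for binary games. They characterize mixability through lower second derivatives, ask an oracle for points where the characterization degenerates, and reach a contradiction by Berry–Esseen estimates in several cases. We know of no other proof.

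The closest related result is Watkins's theorem on prediction with expert advice ([Vov99], Theorem 8; [VZ09], Appendix A). Under regularity assumptions, it shows that a uniform regret bound against two arbitrary experts forces mixability. Its proof rests on the lower bound of [Vov98]. It does not directly give the criterion, because the constant in the definition of predictive complexity depends on the competitor.

This paper proves the criterion without using any of these results. Two short arguments do the main work: one makes the constant uniform (Lemma 3), and the other extracts convexity from it (Lemma 4). The existence part follows the plan of [ZL70, VW98] and is also proved in full.

## 2 Preliminaries

### 2.1 Games and Superpredictions

Let $\mathbb B=\{0,1\}$. A *game* $\mathfrak G$ is given by a set $\Gamma$ of predictions and a loss function $\lambda:\mathbb B\times\Gamma\to(-\infty,+\infty]$. As in [KVV04], $\lambda$ is bounded below and some prediction has both losses finite.

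The set of *superpredictions* is
$$S=\{s\in(-\infty,+\infty]^2 \mid \exists\gamma\in\Gamma\ \forall\omega\in\mathbb B:\ \lambda(\omega,\gamma)\le s_\omega\}.$$
Inequalities between pairs, strict or not, are required to hold in both coordinates. The set $S$ is bounded below, contains a finite point, and is closed upwards: $s\in S$ and $s\le s'$ imply $s'\in S$. It need not be topologically closed.

Let
$$I=\{r\in\mathbb Q^2\mid s<r\text{ for some }s\in S\}$$
be the set of finite rational points in the interior of $S$. All computations are relative to a fixed oracle attached to the game. We write $\overline{\mathbb Q}=\mathbb Q\cup\{+\infty\}$, $\Lambda$ for the empty string, and $|\boldsymbol x|$ for the length of $\boldsymbol x\in\mathbb B^*$.

### 2.2 Superloss Processes and Predictive Complexity

Call $L:\mathbb B^*\to(-\infty,+\infty]$ a *process* if $L(\Lambda)=0$ and for each $\boldsymbol x$ there is $s\in S$ with
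$$L(\boldsymbol x\omega)=L(\boldsymbol x)+s_\omega\qquad(\omega=0,1).$$
When $L(\boldsymbol x)$ is finite, this says that the *increment*
$$\Delta L(\boldsymbol x)=\bigl(L(\boldsymbol x0)-L(\boldsymbol x),\ L(\boldsymbol x1)-L(\boldsymbol x)\bigr)$$
lies in $S$. When $L(\boldsymbol x)=+\infty$, it says that $L$ stays infinite. A process is *finite* if all its values are.

A *superloss process* is a process that is semicomputable from above, meaning that the relation $L(\boldsymbol x)<q$, for $q\in\mathbb Q$, is enumerable. A superloss process $\mathcal K$ is *predictive complexity* if every superloss process $L$ satisfies $\mathcal K\le L+C$ for some constant $C$, which may depend on $L$.

For a pair $r$, put
$$L_r(\omega_1\dots\omega_n)=r_{\omega_1}+\dots+r_{\omega_n}.$$
This is the loss of the constant strategy $r$. It is a superloss process whenever $r\in S\cap\overline{\mathbb Q}^2$. Taking $r\in I$ shows that predictive complexity, if it exists, is finite.

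### 2.3 Mixability

For $\beta\in(0,1)$, write $\beta^s=(\beta^{s_0},\beta^{s_1})$, where $\beta^{+\infty}=0$, and let
$$D_\beta=\{\beta^s\mid s\in S\}.$$
This set is bounded and closed downwards in $[0,+\infty)^2$. Its closure $\overline D_\beta$ is compact. The game is *mixable* if $D_\beta$ is convex for some $\beta$.

## 3 The Main Result and the Idea of the Proof

**Theorem 1** ([VW98, KVV04]). *Suppose that $I$ is enumerable. Then $\mathfrak G$ has predictive complexity if and only if it is mixable.*

The hypothesis follows from the oracle requirements of [KVV04] (see Sect. 4). Appendix B proves the 'only if' part without using it, and Appendix C proves the 'if' part.

The absolute-loss game, with $S=\{s\ge(0,0)\mid s_0+s_1\ge1\}$, illustrates the method. Suppose it has predictive complexity $\mathcal K$. For $u=(0,1)$ and $v=(1,0)$ we have $\mathcal K\le\min(L_u,L_v)+C$ with some $C>0$. Choose $\beta$ so that $\beta^{-C}=4/3$. The weights
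$$A=\beta^{L_u-\mathcal K},\qquad B=\beta^{L_v-\mathcal K}$$
both start at $1$ and never exceed $4/3$.

Suppose, for this illustration only, that $A+B$ attains its maximum at a string $\boldsymbol y$. The maximum is at least $2$, so the share $t=A(\boldsymbol y)/(A(\boldsymbol y)+B(\boldsymbol y))$ lies in $[1/3,2/3]$. Neither continuation of $\boldsymbol y$ increases $A+B$. For $s=\Delta\mathcal K(\boldsymbol y)$, this says exactly that
$$t\beta^u+(1-t)\beta^v\le\beta^s. \tag{1}$$
Multiplying the two coordinates gives $\beta^{s_0+s_1}\ge\beta+t(1-t)(1-\beta)^2>\beta$. Thus $s_0+s_1<1$, contradicting $s\in S$.

In a general game, (1) shows that $D_\beta$ meets the middle third of the segment from $\beta^u$ to $\beta^v$. We will find a single $C$, and hence a single $\beta$, that works for a dense set of pairs $u,v$. A closed set that meets the middle third of each of its chords is convex, and mixability follows.

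## 4 Computability

In [KVV04], Sect. 5, the oracle must recognize interior points of $S$, which makes $I$ enumerable. It must also produce sequences of points and derivatives witnessing any degeneration of curvature. Our proof does not need this second group of requirements. It also shows that the one remaining assumption is necessary.

**Corollary 1.** *For an arbitrary oracle, $\mathfrak G$ has predictive complexity if and only if $\mathfrak G$ is mixable and $I$ is enumerable.*

*Proof.* By Theorem 1, it suffices to enumerate $I$ when predictive complexity exists. Lemma 2 below then gives an enumerable dense set $R\subseteq S$, and $I=\{q\in\mathbb Q^2\mid r<q\text{ for some }r\in R\}$. □

## Appendix A: Closure and Mixability

This appendix lets us work with $\overline D_\beta$ when $S$ is not closed. We use the following observation.

$(*)$ *Let $z\in\overline D_\beta$ and $w\in[0,+\infty)^2$. If for each $\omega$ either $w_\omega<z_\omega$ or $w_\omega=0$, then $w\in D_\beta$.*

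Indeed, any $z'\in D_\beta$ close enough to $z$ satisfies $w\le z'$.

**Lemma 1.** *If $\overline D_\beta$ is convex, then $D_\alpha$ is convex for every $\alpha\in(\beta,1)$.*

*Proof.* Write $\beta=\alpha^p$ with $p>1$. Taking powers coordinatewise, we have $a\in D_\alpha$ if and only if $a^p\in D_\beta$.

Let $a,b\in D_\alpha$ and $c=ta+(1-t)b$ with $0<t<1$. If $a$ and $b$ agree in a coordinate, then $c\le a$ or $c\le b$, so $c\in D_\alpha$. Otherwise strict convexity of the $p$th power gives
$$c^p<ta^p+(1-t)b^p\in\overline D_\beta .$$
By $(*)$, $c^p\in D_\beta$, so again $c\in D_\alpha$. □

## Appendix B: Proof of the Main Result

Let $\mathcal K$ be predictive complexity for $\mathfrak G$; recall that it is finite. We show that $\mathfrak G$ is mixable. Nothing is assumed about the oracle.

**Introductory stage.**

First we read a dense set of superpredictions off $\mathcal K$. The bit-by-bit choice in the proof is borrowed from [KVV01] (see [KVV04], Lemma 6).

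**Lemma 2.** *Some enumerable set $R\subseteq S\cap\overline{\mathbb Q}^2$ is dense in $S$, in the topology of $(-\infty,+\infty]^2$.*

*Proof.* Let
$$R=\{r\in\overline{\mathbb Q}^2\mid \exists n\ \forall\boldsymbol x\in\mathbb B^n:\ \mathcal K(\boldsymbol x)<L_r(\boldsymbol x)\}.$$
This set is enumerable because $\mathcal K$ is finite and semicomputable from above.

Suppose $r\notin S$. Then $\Delta\mathcal K(\boldsymbol x)\le r$ fails for every $\boldsymbol x$, so some bit $\omega$ has $\mathcal K(\boldsymbol x\omega)-\mathcal K(\boldsymbol x)>r_\omega$. Appending such bits one after another gives strings of all lengths on which $\mathcal K\ge L_r$. Hence $r\notin R$, which proves $R\subseteq S$.

Now take $r\in S\cap\overline{\mathbb Q}^2$ and a rational $\varepsilon>0$. Since $\mathcal K$ is finite and at most $L_r$ plus a constant, all sufficiently long strings satisfy $\mathcal K(\boldsymbol x)<L_r(\boldsymbol x)+\varepsilon|\boldsymbol x|$. Thus $r+(\varepsilon,\varepsilon)\in R$. Such points are dense in $S$, because $S$ is closed upwards. □

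**Single point processes.**

As in [KVV04], we compare $\mathcal K$ with pairs of constant strategies. There the pairs are run one after another, and the loss inherited from earlier pairs has to be estimated. Here each pair gets its own subtree, and we follow $\mathcal K$ itself until that subtree is reached. The inherited loss then cancels exactly.

**Lemma 3.** *There is $C>0$ such that for all $u,v\in R$ some finite process $M$ satisfies*
$$M\le\min(L_u,L_v)+C. \tag{2}$$

*Proof.* Let $(u^i,v^i)$, $i=0,1,\dots$, be a computable list of $R\times R$, and let $\boldsymbol z_i=0^i1$. No $\boldsymbol z_i$ is a prefix of another. Put
$$U(\boldsymbol z_i\boldsymbol y)=\mathcal K(\boldsymbol z_i)+L_{u^i}(\boldsymbol y),\qquad V(\boldsymbol z_i\boldsymbol y)=\mathcal K(\boldsymbol z_i)+L_{v^i}(\boldsymbol y),$$
and let $U=V=\mathcal K$ on the strings that have no prefix $\boldsymbol z_i$.

At a string $0^n$ and at both its children, $U$ and $V$ agree with $\mathcal K$. From $\boldsymbol z_i$ onwards they follow the superpredictions $u^i$ and $v^i$. So both are processes, and both are semicomputable from above because $\mathcal K$ is.

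Therefore $\mathcal K\le\min(U,V)+C$ for some $C>0$. Evaluate this at $\boldsymbol z_i\boldsymbol y$ and subtract $\mathcal K(\boldsymbol z_i)$. This gives (2) for $(u^i,v^i)$, with the process $M(\boldsymbol y)=\mathcal K(\boldsymbol z_i\boldsymbol y)-\mathcal K(\boldsymbol z_i)$. □

**A string of almost maximal weight.**

Fix this $C$ and put $\beta=(3/4)^{1/C}$. The sum $A+B$ below is the usual potential of the Aggregating Algorithm [Vov90, Vov98]. That algorithm uses convexity to keep the potential bounded, and we argue in the opposite direction.

**Lemma 4.** *For all $u,v\in R$ there is $t\in[1/3,2/3]$ with $t\beta^u+(1-t)\beta^v\in\overline D_\beta$.*

*Proof.* Take $M$ from Lemma 3, and let $A=\beta^{L_u-M}$ and $B=\beta^{L_v-M}$. Both functions equal $1$ at $\Lambda$, and by (2) both are at most $4/3$. So $\sigma=\sup(A+B)$ is finite and at least $2$.

Fix $\theta\in(0,1)$ and choose $\boldsymbol y$ with
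$$A(\boldsymbol y)+B(\boldsymbol y)\ge\max(2,\theta\sigma)$$
(if $\sigma=2$, take $\boldsymbol y=\Lambda$). Put $t=A(\boldsymbol y)/(A(\boldsymbol y)+B(\boldsymbol y))$. Both $t$ and $1-t$ are at most $(4/3)/2=2/3$.

Let $s=\Delta M(\boldsymbol y)\in S$. For each $\omega$,
$$\bigl(A(\boldsymbol y)\beta^{u_\omega}+B(\boldsymbol y)\beta^{v_\omega}\bigr)\beta^{-s_\omega}
=A(\boldsymbol y\omega)+B(\boldsymbol y\omega)\le\sigma\le\frac{A(\boldsymbol y)+B(\boldsymbol y)}{\theta}.$$
In other words,
$$\theta\bigl(t\beta^u+(1-t)\beta^v\bigr)\le\beta^s,$$
so the left-hand side lies in $D_\beta$. Now let $\theta\to1$ along a sequence on which the corresponding $t$ converge. □

**Completing the proof.**

By Lemma 2, the points $\beta^r$ with $r\in R$ are dense in $\overline D_\beta$. Since $[1/3,2/3]$ is compact, Lemma 4 passes to limits: for all $a,b\in\overline D_\beta$ there is $t\in[1/3,2/3]$ with $ta+(1-t)b\in\overline D_\beta$.

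Convexity follows by the classical betweenness argument (cf. [Men28]). Suppose a segment with ends in $\overline D_\beta$ contains a point outside $\overline D_\beta$. On this segment, let $a$ and $b$ be the nearest points of the closed set $\overline D_\beta$ on either side of that point. No point strictly between $a$ and $b$ belongs to $\overline D_\beta$, a contradiction.

Thus $\overline D_\beta$ is convex, and $\mathfrak G$ is mixable by Lemma 1. □

## Appendix C: On the Existence of Complexity for Mixable Games

Suppose that $\mathfrak G$ is mixable and $I$ is enumerable. Following [ZL70, VW98], we list enough processes and mix them. The device of adding a small increasing term to move increments into $S$ is taken from [KVV04].

The closure of a convex set is convex, so by Lemma 1 we can fix a rational $\beta$ for which $D=D_\beta$ is convex. For $E\subseteq[0,+\infty)^2$, let
$$\operatorname{cone}E=\{(c,cz_0,cz_1)\mid c\ge0,\ z\in E\}.$$
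Both $\operatorname{cone}D$ and $\operatorname{cone}\overline D$ are convex cones. The second is closed because $\overline D$ is compact. A function $L$ with $L(\Lambda)=0$ is a process exactly when all the *triples* $(N(\boldsymbol x),N(\boldsymbol x0),N(\boldsymbol x1))$ of $N=\beta^L$ lie in $\operatorname{cone}D$.

It suffices to compete with finite superloss processes. Indeed, for any superloss process $L$ and any $r\in I$, the function $\log_\beta\bigl((\beta^L+\beta^{L_r})/2\bigr)$ is a finite superloss process, and it is at most $L+\log_\beta(1/2)$.

**The enumeration.**

Let $F_1,F_2,\dots$ be the standard effective list of all functions $\mathbb B^*\to[-\infty,+\infty]$ semicomputable from above. Thus $F_i(\boldsymbol x)$ is the limit of a non-increasing sequence $F_{i,n}(\boldsymbol x)\in\overline{\mathbb Q}$, computable from $i$, $n$, and $\boldsymbol x$.

A *table of depth $n$* is a function $P$ such that:

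- $P(\Lambda)=0$;
- $P(\boldsymbol x)$ is rational for $|\boldsymbol x|\le n$ and equals $+\infty$ for $|\boldsymbol x|>n$;
- $\Delta P(\boldsymbol x)\in I$ for $|\boldsymbol x|<n$.

Tables are processes, and they can be enumerated.

For each $i$, start with the table $P_{i,0}$ of depth $0$. Having found $P_{i,n-1}$, search for a table $P_{i,n}$ of depth $n$ with
$$F_i(\boldsymbol x)<P_{i,n}(\boldsymbol x)\le\min\bigl(P_{i,n-1}(\boldsymbol x),\,F_{i,n}(\boldsymbol x)+1\bigr)\qquad(1\le|\boldsymbol x|\le n). \tag{3}$$
This condition is enumerable, so the search succeeds if such a table exists. The tables found form a non-increasing sequence, finite or infinite. Its infimum $G_i$ is semicomputable from above, uniformly in $i$. The triples of $\beta^{G_i}$ lie in $\operatorname{cone}\overline D$, since this cone is closed.

**Lemma 5.** *If $F_i$ is a finite process, then $G_i\le F_i+1$.*

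*Proof.* By (3), it suffices to show that every search succeeds. Suppose that $P_{i,n-1}$ has been found. For $1\le|\boldsymbol x|\le n$, the right-hand side of (3) is strictly greater than $F_i(\boldsymbol x)$. Choose $\delta>0$ so that all these finitely many gaps are at least $n\delta$.

Put $P(\Lambda)=0$ and choose rational values with
$$(|\boldsymbol x|-1)\delta<P(\boldsymbol x)-F_i(\boldsymbol x)<|\boldsymbol x|\delta\qquad(1\le|\boldsymbol x|\le n).$$
Then $P-F_i$ strictly increases along each branch up to depth $n$. So for $|\boldsymbol x|<n$ we have $\Delta P(\boldsymbol x)>\Delta F_i(\boldsymbol x)\in S$, and hence $\Delta P(\boldsymbol x)\in I$. These values define a table satisfying (3). □

**The mixture.**

Put
$$N=\sum_{i=1}^\infty2^{-i}\beta^{G_i},\qquad \mathcal K(\boldsymbol x)=\log_\beta N(\boldsymbol x)+1-2^{-|\boldsymbol x|}.$$
The series converges because $G_i(\boldsymbol x)\ge|\boldsymbol x|\inf\lambda$. The function $N$ is semicomputable from below, so $\mathcal K$ is semicomputable from above. Also $\mathcal K(\Lambda)=0$.

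The triples of $N$ lie in the closed convex cone $\operatorname{cone}\overline D$. So for each $\boldsymbol x$ there is $z\in\overline D$ with $N(\boldsymbol x\omega)=N(\boldsymbol x)z_\omega$, which gives
$$\beta^{\mathcal K(\boldsymbol x\omega)}=\beta^{\mathcal K(\boldsymbol x)}\,\theta z_\omega,\qquad\text{where }\theta=\beta^{2^{-|\boldsymbol x|-1}}<1.$$
By $(*)$, $\theta z\in D$. Hence $\mathcal K$ is a superloss process.

Finally, every finite superloss process is some $F_i$. The bound $N\ge2^{-i}\beta^{G_i}$ and Lemma 5 give
$$\mathcal K\le F_i+2+i\log_\beta(1/2).$$
Thus $\mathcal K$ is predictive complexity, and Theorem 1 is proved. □

## Appendix D: Degenerate Cases

Games with no finite superprediction are excluded from Theorem 1, both here and in [KVV04]. Appendix B of that report shows separately that the equivalence holds for them too, and we recall its argument.

Here $S=(J_0\times\{+\infty\})\cup(\{+\infty\}\times J_1)$, where $J_0$ and $J_1$ are intervals containing $+\infty$. Their rational interior points are assumed to be enumerable.

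Suppose both intervals contain finite numbers. Then $D_\beta$ is a union of two perpendicular segments and is not convex. Predictive complexity does not exist either. Comparison with constant strategies would make both $\mathcal K(0)$ and $\mathcal K(1)$ finite, giving a finite point of $S$.

Otherwise we may assume by symmetry that $J_1=\{+\infty\}$. Then $D_\beta$ is a segment or a point, so the game is mixable. Put $\mathcal K(\Lambda)=0$, let $\mathcal K(0^n)=n\inf J_0+1-2^{-n}$ for $n\ge1$, and let $\mathcal K=+\infty$ elsewhere. This is a superloss process, and $\mathcal K\le L+1$ for every process $L$.
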